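# Short Proofs for Hashing-Based Neural Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Song and Yang gave two guarantees for neural networks compressed by hashing. The first says that a deep network with sparsely sketched layers approximates the original on all bounded inputs from a $d$-dimensional subspace. The second says that one-hidden-layer HashedNets are strongly convex at the ground truth. We give short, complete proofs of both. The approximation theorem follows by iterating one inequality, without $\epsilon$-nets or a subspace embedding theorem. The proof also shows that only the first sketch needs a size depending on $d$, and that no sketch size depends on the widths. The convexity theorem follows from a change of variables and Pythagoras' theorem, without quoting the result for fully connected networks. Beyond elementary probability, we use only Khintchine's inequality and the contraction principle, and we include the proof of the latter.

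## 1 Introduction

Large neural networks are expensive to store, and hashing is a cheap way to shrink them. One can multiply the input of each layer by a sparse random matrix with few rows. One can also force the weights that fall in the same hash bucket to share a value, as in HashedNets (Chen et al., 2015).

Lin, Song and Yang (2019), henceforth LSY, give one main theorem for each scheme. Their arguments rest on two substantial earlier results: the sparse subspace embedding theorem of Nelson and Nguyễn (2013), and the Hessian bounds of Zhong et al. (2017). We prove both theorems directly, using neither result.

**Approximation Power.** In the sketched network, each product $W^\top y$ becomes $W^\top S^\top S y$. Theorem 3.6 of LSY bounds the resulting error uniformly over a ball in a subspace. The difficulty is that the features leave the subspace after the first activation. LSY push an $\epsilon$-net through the layers, which requires control of each sketch on differences of hidden feature vectors.

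We avoid that requirement by choosing a different norm. The next layer sees a feature vector only through inner products with fixed vectors. So we measure a random feature map $G$ by

$$\|G\|_*=\sup_{|z|\le1}\Big(\mathbf E\sup_y|\langle z,G(y)\rangle|^p\Big)^{1/p}.$$

The supremum over inputs $y$ is inside the expectation, and the supremum over test vectors $z$ is outside. In this norm a normalized layer does not increase errors. A sketch adds a small relative error $\eta$, because its own random signs let us remove the activation by contraction. The total error after $q+1$ sketches is therefore at most $(1+\eta)^{q+1}-1$. The same lemma handles the input, hidden and output sketches.

**Parameter Recovery.** Theorem 4.2 of LSY, called the main theorem in their Appendix C, bounds the population Hessian of a HashedNet. Their proof reduces it to the fully connected case and then quotes Zhong et al. We keep the reduction and prove the quoted bounds in three paragraphs.

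These two theorems are the scope of this paper. We do not treat LSY's finite-sample analysis of gradient descent or their remark on manifolds.

### 1.1 Related Works

**Sketching and Neural Networks.** Sketched networks were studied before LSY by Daniely et al. (2016) and Kasiviswanathan et al. (2017). Wang, Wang and Ziyin (2026) obtain uniform compression for analytic activations by a different scheme, which selects neurons depending on the network. We know of no later proof of either theorem of LSY.

**Sparse Embeddings.** The matrices we use come from Kane and Nelson (2014) and Nelson and Nguyễn (2013). Bourgain, Dirksen and Nelson (2015) analyze them on general sets by chaining. Our moment estimate, which handles the signs first and then counts collisions, follows the approach of Cohen, Jayram and Nelson (2018). Decoupling by a random subset is classical; see Vershynin (2018, Section 6.1). For the input sketch, our lemma is a form of approximate matrix multiplication (Sarlós, 2006).

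**Contraction.** Removing activations by the contraction principle (Ledoux and Talagrand, 1991) is standard in generalization bounds; see Golowich, Rakhlin and Shamir (2018). There the signs index samples and the supremum is over weights. Here the signs index neurons and the supremum is over inputs.

**Recovery Guarantees.** The comparison of Gaussian densities in Appendix C is an idea of Zhong et al. (2017, Appendix D.2). They expand the quadratic form explicitly and treat directions outside the span of the weights separately. We change variables on the whole space and use a Hoeffding-type orthogonal decomposition, so neither step is needed. The moment method for bucket sizes is as in Bellare and Rompel (1994).

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $|x|$ for the Euclidean norm. For a random scalar or vector $Y$, let $\|Y\|_p=(\mathbf E|Y|^p)^{1/p}$. Throughout, $p\ge2$ is an even integer, and $\xi_1,\xi_2,\dots$ are independent uniform signs, independent of everything else. A random hash function is *$p$-wise independent* if its values at any $p$ distinct points are independent and uniform.

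We need three standard facts.

**Fact 2.1 (Khintchine's inequality).** For vectors $u_i$ in a Euclidean space, $\|\sum_i\xi_iu_i\|_p^2\le p\sum_i|u_i|^2$.

**Fact 2.2 (Contraction; Ledoux and Talagrand, 1991, Theorem 4.12).** Let $T\subset\mathbb R^n$ be bounded and $a\in\mathbb R^n$. Let each $\psi_i:\mathbb R\to\mathbb R$ be $1$-Lipschitz with $\psi_i(0)=0$. Then

$$\Big\|\sup_{y\in T}\Big|\sum_i\xi_ia_i\psi_i(y_i)\Big|\Big\|_p\le2\,\Big\|\sup_{y\in T}\Big|\sum_i\xi_ia_iy_i\Big|\Big\|_p .$$

**Fact 2.3.** If $Y$ is a sum of independent $[0,1]$-valued random variables, then $\|Y\|_m\le\mathbf EY+m$ for every integer $m\ge1$.

Appendix A recalls the proofs of the last two.

## 3 The Approximation Power of Sketched Networks

Section 3.1 defines the sketches, Section 3.2 gives two estimates for a single layer, and Section 3.3 states the theorem. The proofs are in Appendix B.

### 3.1 Sparse Embedding

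**Definition 3.1.** A *SparseEmbedding* matrix $S\in\mathbb R^{s\times n}$ of sparsity $t$ has entries $S_{ri}=\chi_{ri}\sigma_{ri}/\sqrt t$. The $\sigma_{ri}$ are independent uniform signs, independent of the random pattern $\chi\in\{0,1\}^{s\times n}$. Each column of $\chi$ has exactly $t$ ones, and

$$\mathbf E\prod_{(r,i)\in T}\chi_{ri}\le(t/s)^{|T|}\qquad\text{for all }T\subseteq[s]\times[n].$$

This is the definition in Appendix B.1 of LSY, with their random signs read as fully independent. For example, each column may choose its $t$ positions uniformly and independently of the other columns.

### 3.2 One Layer

**Definition 3.2.** A *$D$-layer* is a map of the form $\Psi(y)=(\psi_i(\langle u_i,y\rangle))_{i\in[n]}$, where each $\psi_i$ is $1$-Lipschitz with $\psi_i(0)=0$, each $|u_i|\le1$, and $\sum_i|u_i|^2\le D$.

After rescaling, each hidden layer of the network is a $1$-layer. If $U$ has $d$ orthonormal columns, then $y\mapsto Uy$ is a $d$-layer. This is the only way the input subspace enters.

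By a *random map* we mean a random choice among finitely many bounded maps from the unit ball of $\mathbb R^d$ to a Euclidean space. Its norm is

$$\|G\|_*=\sup_{|z|\le1}\Big\|\sup_{|y|\le1}|\langle z,G(y)\rangle|\Big\|_p .$$

**Claim 3.3 (Layers do not increase errors).** For a $1$-layer $\Psi$ and random maps $G,F$, we have $\|\Psi(G)-\Psi(F)\|_*\le\|G-F\|_*$.

**Lemma 3.4 (Error of one sketch).** Let $\Psi$ be a $D$-layer, $G$ a random map, and $\tau>0$. Let $S$ be a SparseEmbedding matrix independent of $G$, with $s\ge D\tau^2$ and $t\ge\tau$. Then

$$\|(S^\top S-I)\Psi(G)\|_*\le\frac{12p^{3/2}}{\tau}\,\|G\|_* .$$

### 3.3 Multiple Hidden Layers

Let $A,B,L>0$ and $q\ge1$. For $j\in[q]$, let $W_j\in\mathbb R^{n_j\times n_{j+1}}$ have columns $w_{j,i}$ of norm at most $B$. Let $v\in\mathbb R^{n_{q+1}}$ satisfy $|v|\le B$. The activation $\phi_j$ acts coordinatewise and is normalized: each $\phi_{j,i}$ is $(L/\sqrt{n_{j+1}})$-Lipschitz and vanishes at $0$. Define $f^{(0)}(x)=\widetilde f^{(0)}(x)=x$ and

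$$f^{(j)}(x)=\phi_j\big(W_j^\top f^{(j-1)}(x)\big),\qquad\widetilde f^{(j)}(x)=\phi_j\big(W_j^\top S_j^\top S_j\widetilde f^{(j-1)}(x)\big).$$

**Theorem 3.5 (Uniform approximation).** Fix $U\in\mathbb R^{n_1\times d}$ and $\epsilon,\delta\in(0,1)$. Let $p$ be the least even integer with $2^{-p}\le\delta$, and put

$$K=L^qB^{q+1}A,\qquad\tau=48(q+1)\,p^{3/2}\max\{1,K/\epsilon\}.$$

Let $S_j\in\mathbb R^{s_j\times n_j}$, $j\in[q+1]$, be independent SparseEmbedding matrices of sparsity at least $\tau$, with $s_1\ge d\tau^2$ and $s_2,\dots,s_{q+1}\ge\tau^2$. Then with probability at least $1-\delta$, every $x\in\operatorname{colspan}(U)$ with $|x|\le A$ satisfies

$$\big|\langle v,f^{(q)}(x)\rangle-\langle S_{q+1}v,S_{q+1}\widetilde f^{(q)}(x)\rangle\big|\le\epsilon .$$

**Remark 3.6 (Comparison with LSY).** For $\epsilon\le K$ we have

$$d\tau^2=O\big(d\,q^2L^{2q}B^{2q+2}A^2\epsilon^{-2}\log^3(2/\delta)\big),$$

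which is within the row bound of their Theorem 3.6. All sketches after the first save the factor $d$.

The sparsity is also within theirs. They use the Nelson–Nguyễn embedding at a distortion $\epsilon'\lesssim\epsilon/(qK)$, and their proof also requires $\epsilon'<1/q$. These two conditions correspond to the maximum in $\tau$. That embedding has sparsity of order $\log^3(d/\delta)/\epsilon'$, and we need only order $\log^{3/2}(2/\delta)/\epsilon'$.

**Remark 3.7 (Normalization).** LSY leave the condition $\phi_{j,i}(0)=0$ implicit. They use it when bounding the norm of a feature vector in their Appendix B.4, and it cannot be dropped. Indeed, let $q=1$ and $s_2<n_2$. Then $S_2^\top S_2-I$ takes finitely many values, all nonzero, so generic $v,c$ satisfy $v^\top(S_2^\top S_2-I)c\ne0$ for all of them. A constant activation equal to a large multiple of $c$ makes the error exceed $\epsilon$ surely.

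## 4 Recovery Guarantee

In this section $B$ denotes the number of buckets, as in LSY. Given $h:[k]\times[n]\to[B]$ and $v^*\in\mathbb R^k$, the HashedNet with parameter $w\in\mathbb R^B$ and its expected risk are

$$g_w(x)=\sum_{i=1}^kv_i^*\,\phi\Big(\sum_{j=1}^nw_{h(i,j)}x_j\Big),\qquad F_{\mathcal D}(w)=\tfrac12\mathop{\mathbf E}_{x\sim\mathcal N(0,I)}\big(g_w(x)-g_{w^*}(x)\big)^2 .$$

We assume that $\phi$ is continuous and is continuously differentiable outside a finite set, with $|\phi'(u)|\le L_1|u|^\gamma$ for constants $L_1>0$ and $\gamma\ge0$. This follows from Properties 3.1 and 3.3 of Zhong et al., which LSY assume.

Let $\widehat W=(w^*_{h(i,j)})\in\mathbb R^{k\times n}$ have rows $\widehat w_i$. When it has rank $k$, let $\sigma_1\ge\dots\ge\sigma_k>0$ be its singular values, and put $\kappa=\sigma_1/\sigma_k$ and $\lambda=\prod_i(\sigma_i/\sigma_k)$. With $\theta(u)=\phi'(\sigma_ku)$ and $\zeta\sim\mathcal N(0,1)$, define

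$$\alpha_l=\mathbf E\,\theta(\zeta)\zeta^l,\qquad\beta_l=\mathbf E\,\theta(\zeta)^2\zeta^l,\qquad\rho=\min\{\beta_0-\alpha_0^2-\alpha_1^2,\ \beta_2-\alpha_1^2-\alpha_2^2\}.$$

Let $v_{\min}$ and $v_{\max}$ be the extreme values of $|v_i^*|$. Put

$$A_{\min}=\frac{v_{\min}^2\,\rho}{\kappa^2\lambda},\qquad A_{\max}=C\,k\,v_{\max}^2\,\sigma_1^{2\gamma},$$

where $C$ depends only on $L_1$ and $\gamma$.

**Theorem 4.1 (Local strong convexity and smoothness).** Let $h$ be $p$-wise independent and $B\le kn/(100p)$. With probability at least $1-B2^{-p}$, every $w^*$ with $\operatorname{rank}\widehat W=k$ satisfies

$$\frac{kn}{2B}A_{\min}\,I\preceq\nabla^2F_{\mathcal D}(w^*)\preceq\frac{2kn}{B}A_{\max}\,I .$$

The proof is in Appendix C.

**Remark 4.2.** Taking $p=\Theta(\log(kn))$ gives Theorem 4.2 of LSY, with the values of $A_{\min}$ and $A_{\max}$ from their Appendix C and failure probability $1/\mathrm{poly}(kn)$. The condition on $B$ becomes the hypothesis $B\lesssim kn/\log(kn)$ of their Lemma 4.1. Their $\rho(\sigma_k)$, which they assume positive, is the minimum of our two terms and a third. So our $\rho$ is at least as large as theirs.

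## 5 Conclusion

Uniform approximation by sketched networks needs only that each sketch preserve inner products between a fixed vector and the outputs of one layer. Contraction gives this directly, and it shows that the input dimension is paid for only once. For HashedNets, the Hessian lower bound reduces to the orthogonality of $kn$ explicit functions. Our approximation proof uses fully independent signs, and we leave open whether logarithmic independence suffices.

# Appendix

## A Standard Facts

*Proof of Fact 2.2.* Discard the indices with $a_i=0$. Replacing $\psi_i(u)$ by $a_i\psi_i(u/a_i)$ and rescaling $T$, we may assume all $a_i=1$. Let $\Phi(u)=\max(u,0)^p$. By the symmetry of the signs, it suffices to show that $\mathbf E\,\Phi(\sup_y\sum_i\xi_i\psi_i(y_i))$ does not decrease when one $\psi_i$ is replaced by the identity.

Fix the other signs and let $c(y)$ be the sum of the other terms. Put

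$$P_\pm=\sup_y\big(c(y)\pm\psi_i(y_i)\big),\qquad Q_\pm=\sup_y\big(c(y)\pm y_i\big).$$

The bound $|\psi_i(u)|\le|u|$ gives $\max P_\pm\le\max Q_\pm$. The bound $\psi_i(u)-\psi_i(u')\le|u-u'|$ gives $P_++P_-\le Q_++Q_-$. Since $\Phi$ is convex and nondecreasing, $\Phi(P_+)+\Phi(P_-)\le\Phi(Q_+)+\Phi(Q_-)$. ∎

*Proof of Fact 2.3.* Expand $\mathbf EY^m$ and sum over the last index. At most $m-1$ of its values repeat an earlier index, and each contributes a factor at most $1$. By independence, the others contribute at most $\mathbf EY$ in total. Hence $\mathbf EY^m\le(\mathbf EY+m-1)\,\mathbf EY^{m-1}$, and the claim follows by induction. ∎

## B Approximation Power

### B.1 Proof of Claim 3.3

For every $y$ we have $|\Psi(G(y))-\Psi(F(y))|^2\le\sum_i\langle u_i,G(y)-F(y)\rangle^2$. The triangle inequality in $L^{p/2}$ gives

$$\|\Psi(G)-\Psi(F)\|_*^2\le\sum_i\Big\|\sup_y|\langle u_i,G(y)-F(y)\rangle|\Big\|_p^2\le\sum_i|u_i|^2\,\|G-F\|_*^2\le\|G-F\|_*^2.\qquad∎$$

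### B.2 Proof of Lemma 3.4

**Removing the activation.** Fix a unit vector $z$. Let $J$ be a uniformly random subset of $[n]$, independent of $S$ and $G$. Put

$$a_i=4\cdot\mathbf 1_{i\in J}\sum_{k\notin J}(S^\top S)_{ik}\,z_k,\qquad Z=\sum_i\xi_ia_iu_i .$$

The columns of $S$ are unit vectors, so $(S^\top S-I)z=\mathbf E_J\,a$. Negating a column $i\in J$ preserves the law of $S$, negates $a_i$, and fixes the other coordinates of $a$. Hence $a$ has the same law as $(\xi_ia_i)_i$. We obtain

$$\begin{aligned}
\Big\|\sup_y\big|\langle z,(S^\top S-I)\Psi(G(y))\rangle\big|\Big\|_p
&\le\Big\|\sup_y\Big|\sum_i\xi_ia_i\,\psi_i(\langle u_i,G(y)\rangle)\Big|\Big\|_p\\
&\le2\,\Big\|\sup_y|\langle Z,G(y)\rangle|\Big\|_p\\
&\le2\,\|Z\|_p\,\|G\|_* ,
\end{aligned}$$

where the first step uses Jensen's inequality and the symmetry of $a$, the second is Fact 2.2 conditionally on $a$ and $G$, and the third conditions on $Z$, which is independent of $G$. It remains to show $\|Z\|_p\le6p^{3/2}/\tau$.

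**Averaging over the signs.** Let $\|\cdot\|'_p$ denote the norm conditional on $\chi$ and $J$. For fixed $i\in J$,

$$a_i=\frac4t\sum_{r}\sum_{k\notin J}\chi_{ri}\chi_{rk}z_k\,\sigma_{ri}\sigma_{rk},$$

and the products $\sigma_{ri}\sigma_{rk}$ in this sum are independent uniform signs. Put $V_k=\sum_r\chi_{rk}\sum_{i\ne k}\chi_{ri}|u_i|^2$. Then

$$(\|Z\|'_p)^2\le p\,\Big\|\sum_ia_i^2|u_i|^2\Big\|'_{p/2}\le p\sum_i|u_i|^2(\|a_i\|'_p)^2\le\frac{16p^2}{t^2}\sum_kz_k^2V_k,\tag{1}$$

where the first and third steps are Fact 2.1, and the second is the triangle inequality.

**Counting collisions.** Let $m=p/2$. Since $\chi_{ri}^2=\chi_{ri}$, the power $V_k^m$ is a multilinear polynomial in $\chi$ with nonnegative coefficients. By Definition 3.1, its mean is at most its mean when the entries of $\chi$ are independent Bernoulli$(t/s)$ variables.

In that model, condition on column $k$ and let $H$ be its number of ones. Then $V_k$ is a sum of independent $[0,1]$-valued variables with mean at most $HtD/s$. Applying Fact 2.3 to $V_k$ and then to $H$ gives

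$$\|V_k\|_m\le\|H\|_m\frac{tD}s+m\le(t+m)\frac{tD}s+m\le p\Big(\frac{t^2D}s+1\Big).$$

Taking the $L^m$ norm of (1), we conclude that

$$\|Z\|_p^2\le16p^3\Big(\frac Ds+\frac1{t^2}\Big)\le\frac{32p^3}{\tau^2}.\qquad∎$$

### B.3 Proof of Theorem 3.5

**Rescaling.** Decreasing $d$ if necessary, assume $U$ has orthonormal columns. The inputs are then $x=AUy$ with $|y|\le1$. Put $r_j=A(LB)^j$ and

$$\Psi_0(y)=Uy,\qquad\Psi_j(y)=r_j^{-1}\phi_j(r_{j-1}W_j^\top y)\quad(j\in[q]).$$

Then $\Psi_0$ is a $d$-layer, and each other $\Psi_j$ is a $1$-layer with $u_i=w_{j,i}/(B\sqrt{n_{j+1}})$. Starting from $F_0(y)=G_0(y)=y$, define

$$F_{j+1}=\Psi_j(F_j),\qquad G_{j+1}=S_{j+1}^\top S_{j+1}\Psi_j(G_j)\qquad(0\le j\le q).$$

By induction, $|F_j(y)|\le1$, and

$$f^{(j)}(x)=r_jF_{j+1}(y),\qquad S_{j+1}^\top S_{j+1}\widetilde f^{(j)}(x)=r_jG_{j+1}(y).$$

**Bounding the error.** Let $e_j=\|G_j-F_j\|_*$ and $\eta=12p^{3/2}/\tau$. Write

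$$G_{j+1}-F_{j+1}=\big(\Psi_j(G_j)-\Psi_j(F_j)\big)+(S_{j+1}^\top S_{j+1}-I)\Psi_j(G_j).$$

The first term vanishes for $j=0$. For $j\ge1$ it has norm at most $e_j$, by Claim 3.3. Since $S_{j+1}$ is independent of $G_j$, Lemma 3.4 bounds the norm of the second term by $\eta\|G_j\|_*\le\eta(1+e_j)$. Thus $1+e_{j+1}\le(1+\eta)(1+e_j)$. As $e_0=0$ and $(q+1)\eta=\frac14\min\{1,\epsilon/K\}$,

$$e_{q+1}\le(1+\eta)^{q+1}-1\le2(q+1)\eta\le\frac{\epsilon}{2K}.$$

The largest output error is $r_q\sup_y|\langle v,G_{q+1}(y)-F_{q+1}(y)\rangle|$. Its $L^p$ norm is at most $r_qBe_{q+1}=Ke_{q+1}\le\epsilon/2$. By Markov's inequality, it exceeds $\epsilon$ with probability at most $2^{-p}\le\delta$. ∎

## C Proof of Theorem 4.1

### C.1 The Hessian

Near $w^*$ we have $\nabla F_{\mathcal D}(w)=\mathbf E[(g_w-g_{w^*})\nabla g_w]$. The rows $\widehat w_i$ are nonzero, so $w\mapsto\nabla g_w(x)$ is continuous at $w^*$ for almost every $x$. The growth bound on $\phi'$ permits dominated convergence, which gives $\nabla^2F_{\mathcal D}(w^*)=\mathbf E[\nabla g_{w^*}\nabla g_{w^*}^\top]$.

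For $a\in\mathbb R^B$, define $b_i\in\mathbb R^n$ by $b_{ij}=a_{h(i,j)}$, and write $|b|^2=\sum_i|b_i|^2$. Then

$$a^\top\nabla^2F_{\mathcal D}(w^*)\,a=Q(b):=\mathbf E\Big(\sum_{i=1}^kv_i^*\,\phi'(\langle\widehat w_i,x\rangle)\,\langle b_i,x\rangle\Big)^2 .$$

We show that $A_{\min}|b|^2\le Q(b)\le A_{\max}|b|^2$ for all $b$, and then compare $|b|$ with $|a|$.

### C.2 Lower bound

Let $M$ be the $n\times n$ matrix whose rows are the vectors $\widehat w_i/\sigma_k$, followed by an orthonormal basis of $\ker\widehat W$. Its singular values lie in $[1,\kappa]$ and have product $\lambda$. Since $|M^{-1}z|\le|z|$, the density of $z=Mx$ is everywhere at least $1/\lambda$ times the standard Gaussian density. With $c_i=v_i^*M^{-\top}b_i$, this gives

$$Q(b)\ge\frac1\lambda\mathop{\mathbf E}_{z\sim\mathcal N(0,I)}\Big(\sum_{i\le k,\ j\le n}c_{ij}\,z_j\theta(z_i)\Big)^2,\qquad|c_i|\ge\frac{v_{\min}}\kappa|b_i|.\tag{2}$$

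The sum in (2) equals $P+\sum c_{ij}R_{ij}$, where $P$ is a polynomial that is affine in each variable separately, and

$$R_{ij}=z_j\big(\theta(z_i)-\alpha_0-\alpha_1z_i\big)\quad(j\ne i),\qquad R_{ii}=z_i\theta(z_i)-\alpha_1-\alpha_2z_i .$$

As a function of $z_i$ alone, $R_{ij}$ is orthogonal to $1$ and $z_i$. It is therefore orthogonal to every function affine in $z_i$, including $P$ and all $R_{i'j'}$ with $i'\ne i$. For $j\ne j'$, one of the two indices differs from $i$, and $R_{ij}R_{ij'}$ is odd in that variable. So $P$ and all the $R_{ij}$ are pairwise orthogonal. Moreover, $\mathbf ER_{ij}^2=\beta_0-\alpha_0^2-\alpha_1^2$ for $j\ne i$, and $\mathbf ER_{ii}^2=\beta_2-\alpha_1^2-\alpha_2^2$. Pythagoras' theorem and (2) give

$$Q(b)\ge\frac\rho\lambda\sum_i|c_i|^2\ge A_{\min}|b|^2 .$$

### C.3 Upper bound

We have

$$\sqrt{Q(b)}\le v_{\max}\sum_i\|\phi'(\langle\widehat w_i,x\rangle)\|_4\,\|\langle b_i,x\rangle\|_4\le\sqrt C\,v_{\max}\sigma_1^\gamma\sum_i|b_i|\le\sqrt{A_{\max}}\,|b|,$$

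where the first step uses the triangle and Hölder inequalities, the second uses the growth bound with $|\widehat w_i|\le\sigma_1$, and the third is Cauchy–Schwarz.

### C.4 Bucket sizes

Let $Y=\sum_eY_e$ be the size of one bucket, where $Y_e$ indicates that $e\in[k]\times[n]$ is hashed to it. Its mean is $\mu=kn/B\ge100p$. The $p$-th central moment of $Y$ is the same as under full independence, so we compute it in that model. Symmetrization, Fact 2.1 and Fact 2.3 give, in turn,

$$\|Y-\mu\|_p\le2\Big\|\sum_e\xi_eY_e\Big\|_p\le2\sqrt{p\,\|Y\|_{p/2}}\le2\sqrt{p(\mu+p)}\le\mu/4 .$$

By Markov's inequality and a union bound, all bucket sizes lie in $[\mu/2,2\mu]$ with probability at least $1-B2^{-p}$. In $|b|^2$, each $a_l^2$ appears once for each element of bucket $l$. On this event, therefore, $\frac\mu2|a|^2\le|b|^2\le2\mu|a|^2$ for every $a$. Together with the bounds on $Q$, this proves Theorem 4.1. ∎
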